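\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\EE}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\tran}{^{\mathsf{T}}}
\newcommand{\dist}{\mathsf{d}}
\newcommand{\cost}{\mathcal{C}}
\newcommand{\rate}{\mathcal{I}}
\newcommand{\rfc}{\varrho_{\mathrm{fc}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fro}[1]{\lVert#1\rVert_{\mathsf{F}}}
\newcommand{\op}[1]{\lVert#1\rVert_{\mathsf{op}}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\fa}{\mathsf{a}}
\newcommand{\fw}{\mathsf{w}}
\newcommand{\fs}{\mathsf{s}}
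\newcommand{\cV}{\mathcal{V}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\size}{size}

\title{Large Deviations from the Equivalence Principle for Random Inner-Product Kernel Matrices with Polynomial Scalings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the inner-product kernel matrix of $n$ independent uniform points on the unit sphere in $\R^d$, with $n/d^\ell\to\kappa\in(0,\infty)$. Lu and Yau showed that its limiting spectrum is that of a linear combination of a Wishart matrix and a GOE matrix. We ask how unlikely it is for this equivalence to fail. For the Gaussian model, a macroscopic deviation of the spectrum has probability at most $e^{-cn^2}$. For a polynomial kernel of degree $L$, we show that the exponent is instead of order $nd$ if $L=\ell$, of order $n\sqrt d$ if $\ell<L\le2\ell$, and of order $n^{1+1/L}$ if $L>2\ell$.

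In the last two cases, and for a broad class of non-polynomial and discontinuous kernels, we prove a full large deviation principle for the empirical spectral distribution. Two mechanisms produce the deviations. The first is a low-rank bias of the data, which translates the argument of the kernel. The second is a sparse graph of unusually large inner products. Their costs have the same order exactly when the kernel grows like $|x|^{2\ell}$, and this critical case is included. We evaluate the rate function on several families of measures. We also show that a pool of $\exp(\Theta(\sqrt d))$ random points is needed, and suffices, to select a sample that violates the equivalence principle.
\end{abstract}

\tableofcontents

\section{Introduction}

Fix $\ell\in\N$ and $\kappa>0$, and let $d,n\to\infty$ with $n/d^\ell\to\kappa$. Given independent uniform points $x_1,\ldots,x_n$ on $\mathcal S^{d-1}$ and a function $f_d:\R\to\R$, form the $n\times n$ matrix
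\begin{equation}\label{eq:A}
A_{ij}=\frac1{\sqrt n}\,f_d(\sqrt d\,x_i\tran x_j)\,\ind_{i\ne j},
\end{equation}
and write $\varrho_A$ for its empirical spectral distribution (ESD). Suppose that the Hermite coefficients of $f_d$ converge to $\mu_0,\mu_1,\ldots$. Under mild conditions, the equivalence principle of Lu and Yau \cite{LY} states that $\varrho_A$ has the same limit $\rfc$ as the ESD of
\begin{equation}\label{eq:B}
B=\frac{\mu_\ell}{\sqrt{nN_\ell}}(W\tran W-N_\ell I)+\Big(\sum_{k>\ell}\mu_k^2\Big)^{1/2}H .
\end{equation}
Here $N_\ell\sim d^\ell/\ell!$, the matrix $W\in\R^{N_\ell\times n}$ is standard Gaussian, and $H$ is an independent matrix from the Gaussian orthogonal ensemble (GOE). In this paper we determine how unlikely it is that the equivalence fails, and which spectra appear when it does.

There are three natural guesses for the order of $-\log\P(\varrho_A\not\approx\rfc)$. The model $B$ suggests $n^2$. The number of degrees of freedom in the data suggests $nd$. The bounded differences inequality guarantees only $n$. The answer measures how much dependence or selection bias the principle can tolerate. A second motivation comes from the simulations in \cite[Section 2.4]{LY}. There, with $\ell=2$, the Gegenbauer components of degrees $5$ and $6$ are truncated because of a few large entries, while those of degrees $2$, $3$ and $4$ are left intact. One may ask whether there is a degree beyond which large entries become the main threat to the equivalence.

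Our main result is a large deviation principle (LDP) for $\varrho_A$. If the kernel grows more slowly than $|x|^{2\ell}$ and is not a polynomial of degree at most $\ell$, all three guesses are wrong, and the speed is $n\sqrt d$. The deviations then arise from replacing $f(\cdot)$ by $f(\cdot+K_{ij})$ in the $(i,j)$ entry, where $K$ is positive semidefinite, and their cost is proportional to $\tr K$. If the kernel grows like $|x|^p$ with $p>2\ell$, large entries take over and the speed drops to $n^{1+1/p}$. At $p=2\ell$ both effects enter the rate function. The LDP holds for spherical and for isotropic Gaussian data, and appears to be new even when $\ell=1$.

Section~\ref{sec:results} states the results, first for polynomial kernels (Theorem~\ref{thm:poly}) and then for general ones (Theorem~\ref{thm:ldp}). Section~\ref{sec:related} discusses earlier work. We prove Theorem~\ref{thm:ldp} in Section~\ref{sec:proof}, with two auxiliary arguments deferred to the appendix, and derive the other results from it in Section~\ref{sec:eval}. Section~\ref{sec:summary} lists what remains open.

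\subsection{Notation}

\emph{Asymptotics}: Limits are taken as $d\to\infty$. An event holds with high probability (w.h.p.) if its probability tends to one. Constants may depend on $\ell$, $\kappa$ and the kernel. We set $\beta=\sqrt{\ell!\,\kappa}$, and $g$ denotes a standard normal variable.

\emph{Matrices}: The operator, Frobenius and entrywise maximum norms are $\op{\cdot}$, $\fro{\cdot}$ and $\norm{\cdot}_\infty$. The $i$th row of $X$ is $X_i$, viewed as a column vector. A scalar function is applied to a matrix entry by entry.

\emph{Measures}: For probability measures on $\R$, let $\dist(\varrho,\varrho')$ be the supremum of $|\int\varphi\,d\varrho-\int\varphi\,d\varrho'|$ over all $\varphi$ whose Lipschitz constant and total variation are at most $1$. This distance is bounded by $1$ and metrizes weak convergence. For symmetric $n\times n$ matrices, the rank and Hoffman--Wielandt inequalities \cite[Appendix A]{BS} give
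\begin{equation}\label{eq:size}
\dist(\varrho_S,\varrho_{S'})\le\size(S-S'),\qquad
\size(S):=\inf_{S=S_1+S_2}\Big\{\frac{\rank S_1}{n}+\frac{\fro{S_2}}{\sqrt n}\Big\},
\end{equation}
where $S_1$ and $S_2$ are symmetric.

\emph{Orthogonal polynomials}: The orthonormal Hermite polynomials are $h_k$. The Gegenbauer polynomials $q_k$ are orthonormal for the law of $\sqrt d\,x_1\tran x_2$, and their coefficients converge to those of $h_k$. The matrix \eqref{eq:A} with $f_d=q_k$ is denoted by $A_k$. The space of spherical harmonics of degree $k$ has dimension $N_k\sim d^k/k!$. By the addition theorem \cite[Appendix A]{LY},
\begin{equation}\label{eq:lowrank}
\rank\big(A_k+\sqrt{N_k/n}\,I\big)\le N_k .
\end{equation}

\section{A Large Deviation Principle}\label{sec:results}

Recall that $\varrho_A$ satisfies an LDP with speed $v$ and good rate function $\rate$ if $\rate$ has compact sublevel sets and, for every Borel set $F$ of probability measures,
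\[
-\inf_{F^\circ}\rate\le\liminf\frac1v\log\P(\varrho_A\in F)\le\limsup\frac1v\log\P(\varrho_A\in F)\le-\inf_{\overline F}\rate .
\]

\subsection{Polynomial Kernels}

The dependence of the speed on the kernel is easiest to see for linear combinations of the matrices $A_k$.

\begin{theorem}\label{thm:poly}
Let $A=\sum_{k=0}^L\mu_kA_k$, where $L\ge\ell$, the coefficients are fixed, and $\mu_L\ne0$. For every sufficiently small fixed $\eps>0$,
\begin{equation}\label{eq:speeds}
-\log\P\big(\dist(\varrho_A,\rfc)>\eps\big)\asymp
\begin{cases}
nd&\text{if }L=\ell,\\
n\sqrt d&\text{if }\ell<L\le2\ell,\\
nd^{\ell/L}&\text{if }L>2\ell.
\end{cases}
\end{equation}
If $L>\ell$, then $\varrho_A$ satisfies an LDP at the displayed speed, with the good rate function $\rate$ given in \eqref{eq:rate} below. If $L>2\ell$, then $\rate$ is finite only at measures of the form $\rfc\boxplus\nu$, and
\begin{equation}\label{eq:explicit}
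\rate(\rfc\boxplus\nu)\ge\frac14\Big(\frac{\kappa\,L!}{\mu_L^2}\Big)^{1/L}\int|x|^{2/L}\,\nu(dx),
\end{equation}
with equality for every symmetric $\nu$.
\end{theorem}

\begin{remark}
The equivalence principle treats every $A_k$ with $k>\ell$ as a GOE matrix. Theorem~\ref{thm:poly} divides these matrices into two classes, $k\le2\ell$ and $k>2\ell$. For $\ell=2$ the second class starts at $A_5$, the first matrix truncated in \cite{LY}. We do not claim that a large deviation estimate accounts for the finite-size effects seen there.
\end{remark}

\subsection{A Heuristic Explanation of the Three Speeds}

Write $x_i=X_i/\norm{X_i}$ with standard Gaussian vectors $X_i$. The argument of the kernel is then close to $\xi_{ij}=X_i\tran X_j/\sqrt d$.

First, add the vector $\sqrt t\,d^{1/4}e_1$ to every $X_i$. This costs $\frac t2n\sqrt d$ in relative entropy and translates all the $\xi_{ij}$ by about $t$. The Gram matrix changes only by a matrix of bounded rank. The kernel, however, is effectively replaced by $f(\cdot+t)$, whose Hermite coefficients are different. More generally, adding $d^{1/4}u_i$ to $X_i$ translates $\xi_{ij}$ by $K_{ij}=u_i\tran u_j$, at a cost of $\frac12\sqrt d\,\tr K$.

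Second, suppose that $f$ grows like $|x|^p$. An entry of $A$ is of order one when $\xi_{ij}$ is of order $n^{1/(2p)}$, which costs about $n^{1/p}$. Moving the ESD takes order $n$ such entries, for a total cost of $n^{1+1/p}\asymp nd^{\ell/p}$. This is cheaper than the first mechanism exactly when $p>2\ell$.

If $f$ is a polynomial of degree $\ell$, a translation affects only coefficients of order below $\ell$, which do not appear in \eqref{eq:B}. The first mechanism is then useless, and the second costs $nd$.

\subsection{General Nonlinear Kernels}

\begin{assumption}\label{as:f}
The functions $f_d$ are Borel. There are a real number $p\ge2\ell$, constants $c_\pm\in\R$, and a locally bounded, almost everywhere continuous Borel function $f$ such that
\[
\lim_{x\to\pm\infty}\frac{f(x)}{|x|^p}=c_\pm
\qquad\text{and}\qquad
\sup_{x\in\R}\frac{|f_d(x)-f(x)|}{1+|x|^p}\to0 .
\]
\end{assumption}

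The constants $c_\pm$ may vanish. For example, sign, threshold and Lipschitz kernels are covered with $p=2\ell$ and $c_\pm=0$. The kernels of Theorem~\ref{thm:poly} are covered with $p=\max\{L,2\ell\}$. Define
\begin{equation}\label{eq:scales}
r=d^{\ell/(2p)},\qquad v=nr^2,\qquad
\psi(x)=\kappa^{-1/2}|x|^p\,(c_+\ind_{x>0}+c_-\ind_{x<0}).
\end{equation}
Thus $r\le d^{1/4}$, and $v=n\sqrt d$ when $p=2\ell$. For $t\in\R$, the translated kernel has coefficients
\[
\mu_k(t)=\EE[f(g+t)h_k(g)],\qquad\gamma(t)=\Big(\sum_{k>\ell}\mu_k(t)^2\Big)^{1/2}.
\]
These functions are continuous, since $\mu_k(t)$ and $\EE f(g+t)^2$ are smooth in $t$.

A \emph{deformation} of size $m$ is a pair $(K,\Lambda)$ of real symmetric $m\times m$ matrices such that $K$ is positive semidefinite and $\Lambda$ has zero diagonal. When $p>2\ell$, we also require $K=0$. Its \emph{cost} is
\begin{equation}\label{eq:cost}
\cost(K,\Lambda)=\frac{\tr K}{2m}+\frac{\fro{\Lambda}^2}{4m}.
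\end{equation}
To attach a spectrum to it, take a tracial noncommutative probability space, with trace $\tau$, in which three objects are free: the algebra of $m\times m$ matrices, a standard semicircular element $\fs$, and a centered element $\fw$ whose free cumulant of order $j\ge2$ is $\beta^{j-2}$. The element $\fw$ is the limit of the shifted Wishart matrix $(W\tran W-N_\ell I)/\sqrt{nN_\ell}$. Let $E_1,\ldots,E_m$ be the diagonal matrix units. We denote by $\varrho_{K,\Lambda}$ the law of
\begin{equation}\label{eq:model}
\fa=\psi(\Lambda)+\sum_{a,b=1}^mE_a\big[\mu_\ell(K_{ab})\,\fw+\gamma(K_{ab})\,\fs\big]E_b .
\end{equation}
This is the limiting ESD of a block version of \eqref{eq:B}, with coefficients depending on the block, plus the deterministic matrix $\psi(\Lambda)\otimes I$. In particular, $\varrho_{0,0}=\rfc$.

\begin{theorem}\label{thm:ldp}
Under Assumption~\ref{as:f}, $\varrho_A$ satisfies an LDP with speed $v=nd^{\ell/p}$ and good rate function
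\begin{equation}\label{eq:rate}
\rate(\varrho)=\lim_{\eps\downarrow0}\,\inf\big\{\cost(K,\Lambda):\dist(\varrho_{K,\Lambda},\varrho)<\eps\big\},
\end{equation}
where the infimum runs over deformations of all sizes. The only zero of $\rate$ is $\rfc$. The same statements hold if the $x_i$ are independent $\mathcal N(0,I_d/d)$ vectors.
\end{theorem}

\begin{remark}\label{rem:nontrivial}
Let $p=2\ell$. For $t\ge0$, write $\varrho_t$ for the law of $\mu_\ell(t)\fw+\gamma(t)\fs$, which is the typical spectrum for the kernel $f(\cdot+t)$. Taking $m=1$ gives $\rate(\varrho_t)\le t/2$. The third moment of $\varrho_t$ is $\beta\mu_\ell(t)^3$, and $\sqrt{\ell!}\,\mu_\ell(t)$ is the $\ell$th derivative of the entire function
\[
\EE f(g+t)=\sum_k\mu_k(0)\,t^k/\sqrt{k!}.
\]
Hence $\varrho_t\ne\rfc$ for all small $t>0$, unless $f$ agrees almost everywhere with a polynomial of degree at most $\ell$. Outside this case, $n\sqrt d$ is the true speed.
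\end{remark}

\subsection{Examples}

A constant translation is often the cheapest way to reach $\varrho_t$.

\begin{proposition}\label{prop:examples}
Let $p=2\ell$. We have $\rate(\varrho_t)=t/2$ in each of the following cases:
\begin{enumerate}
\item[(a)] $\ell\ge2$, $f=h_{\ell+1}$, and $t\ge0$;
\item[(b)] $\ell=1$, $f=\sign$, and $t\ge0$;
\item[(c)] $f$ is bounded or Lipschitz, the function $V=\mu_\ell^2+\gamma^2$ satisfies $V'(0)\ne0$, and $t\ge0$ is sufficiently small.
\end{enumerate}
\end{proposition}

Case (c) includes the ReLU kernel with $\ell=1$. Case (a) concerns the matrix $A_{\ell+1}$, whose typical spectrum is a semicircle. It says that, for $a\ge0$, this matrix imitates the typical spectrum of $A_{\ell+1}+aA_\ell$ at the rate $a/(2\sqrt{\ell+1})$ on the scale $n\sqrt d$.

The speed also determines how robust the equivalence is to selection of the data.

\begin{corollary}\label{cor:pool}
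Let Assumption~\ref{as:f} hold with $p=2\ell$, and suppose that $f$ does not agree almost everywhere with a polynomial of degree at most $\ell$. Draw a pool of $N\ge n$ independent uniform points on $\mathcal S^{d-1}$.
\begin{enumerate}
\item[(a)] If $\log N=o(\sqrt d)$, then the maximum of $\dist(\varrho_A,\rfc)$ over all $n$-point subsets of the pool tends to zero in probability.
\item[(b)] If $\log N\ge a\sqrt d$ for a fixed $a>0$, then this maximum is w.h.p.\ at least a positive constant.
\end{enumerate}
\end{corollary}

\section{Related Work}\label{sec:related}

\emph{Random kernel matrices}: The limit of $\varrho_A$ for $\ell=1$ is due to Cheng and Singer \cite{CS}. It was extended by Do and Vu \cite{DV} and identified as a free convolution by Fan and Montanari \cite{FM}. Polynomial scalings were treated in \cite{LY}, by Misiakiewicz \cite{Mis} for $A_\ell$, and by Dubova, Lu, McKenna and Yau \cite{DLMY} for general independent coordinates. These works describe the typical spectrum. The only general exponential tail bound we know for $\varrho_A$ is $e^{-cn}$, which follows from bounded differences as in \cite{GL}.

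\emph{Large deviations of spectral measures}: LDPs at speed $n^2$ are known for the GOE \cite{BAG} and for Wishart matrices \cite{HP}. Bordenave and Caputo \cite{BC} proved an LDP at speed $n^{1+\alpha/2}$ for Wigner matrices whose independent entries have tails $e^{-t^\alpha}$, $\alpha<2$. The sparse mechanism is theirs, as is the form of \eqref{eq:explicit}, with $\alpha=2/L$. Theorem~\ref{thm:ldp} shows that their picture persists for the strongly dependent entries of \eqref{eq:A} when $p>2\ell$. The matrix $K$, which enters when $p=2\ell$, has no counterpart in their model.

\emph{Random geometric graphs}: The closest appearance of the speed $n\sqrt d$ is in the work of Deka, Luo and Wu \cite{DLW}. They show that the upper tail of the edge count of a dense geometric graph is $\exp(-\Theta(\min\{n^2,n\sqrt d\}))$. Their lower bound biases one coordinate of all the points, which is our constant translation. They determine the exponent up to constant factors and do not study the spectrum.

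\emph{Methods}: Writing a rare Gaussian configuration as a translate of a typical one goes back to Borell and Ledoux \cite{Led}. Augeri \cite{Aug} developed this approach for random matrices, and \eqref{eq:rate} has the form of her rate functions. Here the sparse part is not produced by a deterministic translation, and isoperimetry alone would give only half of its cost. We therefore use isoperimetry to find the structure of a deviation and a separate estimate to price it. We also use a splitting argument in the manner of Brezis and Lieb \cite{BL}, a weak regularity partition \cite{FK}, the reduction of products of Gegenbauer polynomials from \cite{GMMM} and \cite[Appendix E]{LY}, and a tangent line argument like that of Lubetzky and Zhao \cite{LZ}.

\section{Proof of the Main Result}\label{sec:proof}

\subsection{Outline of the Proof}

For $X\in\R^{n\times d}$, put $\xi_{ij}(X)=X_i\tran X_j/\sqrt d$. Let $A(X)$ be the matrix \eqref{eq:A} with $x_i=X_i/\norm{X_i}$ in the spherical model, and with $x_i=X_i/\sqrt d$ in the Gaussian model. We treat both models together. Throughout, $Y$ is a standard Gaussian $n\times d$ matrix and $\xi_{ij}=\xi_{ij}(Y)$.

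We study $A(Y+\Delta)$ simultaneously for all $\Delta$ in
\[
\cD_M=\{\Delta\in\R^{n\times d}:\max_i\norm{\Delta_i}^2\le Mr^2\}.
\]
For $i\ne j$,
\begin{equation}\label{eq:expand}
\xi_{ij}(Y+\Delta)=\xi_{ij}+K^\Delta_{ij}+rZ^\Delta_{ij},\qquad
K^\Delta=\frac{\Delta\Delta\tran}{\sqrt d},\quad
Z^\Delta_{ij}=\frac{\Delta_i\tran Y_j+\Delta_j\tran Y_i}{r\sqrt d},
\end{equation}
and we set $Z^\Delta_{ii}=0$. Note that $\norm{K^\Delta}_\infty\le Mr^2/\sqrt d\le M$. We will show that $K^\Delta$ acts inside the kernel, while $Z^\Delta$ acts additively. The matrix that describes the first effect is
\[
A^K_{ij}=n^{-1/2}f(\xi_{ij}+K_{ij})\,\ind_{i\ne j}.
\]

Both $K^\Delta$ and $Z^\Delta$ can be discretized with little entropy. For a finite set $\cV\subset\R$ containing $0$ and for $D\in\N$, let $\cF(\cV,D)$ be the set of deformations $(K,\Lambda)$ of size $n$ with the following properties:
\begin{itemize}
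\item all entries of $K$ and $\Lambda$ lie in $\cV$;
\item $K$ is constant on the blocks of some partition of $\{1,\ldots,n\}$ into at most $D$ sets;
\item each row of $\Lambda$ has at most $D$ nonzero entries.
\end{itemize}
For fixed $\cV$ and $D$,
\begin{equation}\label{eq:count}
\log|\cF(\cV,D)|=O(n\log n)=o(v).
\end{equation}
This allows us to prove an equivalence principle that is uniform over $\cF(\cV,D)$. The lower bound of the LDP then follows from a change of measure, and the upper bound from isoperimetry and a Chernoff bound.

\subsection{Splitting the Perturbed Matrix}

We need the following properties of a typical $Y$.

\begin{lemma}\label{lem:typical}
There is a constant $C$ such that, w.h.p.,
\begin{equation}\label{eq:typ1}
\op{Y}\le C\sqrt n,\qquad\norm{YY\tran-dI}_\infty\le\sqrt d\log d .
\end{equation}
For each $M$ there is $C_M$ such that, w.h.p., every $\Delta\in\cD_M$ satisfies
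\begin{equation}\label{eq:typ2}
\norm{Z^\Delta}_\infty\le C_M,\qquad\sum_{i,j}|Z^\Delta_{ij}|^{2\ell}\le C_Mn .
\end{equation}
Finally, for each continuous function $\phi$ of polynomial growth,
\begin{equation}\label{eq:typ3}
\max_{J,J'\subset\{1,\ldots,n\}}\frac1{n^2}\Big|\sum_{i\in J,\,j\in J',\,i\ne j}\big(\phi(\xi_{ij})-\EE\phi(g)\big)\Big|\to0\quad\text{in probability}.
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:typical}.
\end{proof}

\begin{lemma}\label{lem:split}
For all $M\ge1$ and $\eps>0$, there is $\delta\in(0,\eps)$ such that the following holds w.h.p., for any fixed $\cV$ and $D$. Whenever $\Delta\in\cD_M$ and $(K,\Lambda)\in\cF(\cV,D)$ satisfy
\begin{equation}\label{eq:close}
\norm{K}_\infty\le M,\qquad\fro{K^\Delta-K}\le\delta n,
\end{equation}
we have $\fro{A(Y+\Delta)-A^K-\psi(Z^\Delta)}\le\eps\sqrt n$.
\end{lemma}

\begin{proof}
Write $Z=Z^\Delta$, $\psi_0=\sqrt\kappa\,\psi$ and $\norm{S}_{(q)}=(n^{-2}\sum_{i\ne j}|S_{ij}|^q)^{1/q}$, and assume $\delta\le1$. Constants may depend on $M$, but not on $\delta$, $\cV$ or $D$. The $o(1)$ terms tend to zero in probability, uniformly in $\Delta$ and $K$.

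The argument of $f_d$ in the $(i,j)$ entry of $A(Y+\Delta)$ is $\theta_{ij}\xi_{ij}(Y+\Delta)$. Here $\theta_{ij}=1$ in the Gaussian model, while in the spherical model \eqref{eq:typ1} gives
\[
\theta_{ij}=\frac{d}{\norm{Y_i+\Delta_i}\,\norm{Y_j+\Delta_j}}=1+O(d^{-1/4}).
\]
By \eqref{eq:expand} and \eqref{eq:typ1}, the argument equals $s_{ij}+t_{ij}$, where
\[
s_{ij}=\xi_{ij}+K_{ij},\qquad t_{ij}=(K^\Delta-K)_{ij}+\theta_{ij}\,rZ_{ij}+O(d^{-1/4}\log d).
\]
Since $r^{2p}=d^\ell\asymp n$ and $r^{2\ell}=o(n)$, the bounds \eqref{eq:typ2} give $\norm{rZ}_{(2p)}\le C$ and $\norm{rZ}_{(2)}\le\norm{rZ}_{(2\ell)}=o(1)$. Together with \eqref{eq:close}, this implies
\begin{equation}\label{eq:tnorms}
\norm{t}_{(2p)}\le C,\qquad\norm{t}_{(2)}\le\delta+o(1),\qquad\norm{t-rZ}_{(2p)}\le C\delta^{1/p}+o(1).
\end{equation}
We have $|\psi_0'(x)|\le C|x|^{p-1}$ and $\psi_0(rZ)=\sqrt{\kappa d^\ell}\,\psi(Z)$. H\"older's inequality therefore yields
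\begin{equation}\label{eq:psi}
\norm{\psi_0(t)-\sqrt n\,\psi(Z)}_{(2)}\le C\delta^{1/p}+o(1).
\end{equation}

It remains to bound $\mathcal E=f_d(s+t)-f(s)-\psi_0(t)$ in the norm $\norm{\cdot}_{(2)}$. Fix $\alpha,\eta\in(0,1)$. By Assumption~\ref{as:f} and Young's inequality, for large $d$,
\[
|\mathcal E_{ij}|\le\alpha|t_{ij}|^p+C_\alpha(1+|s_{ij}|^p).
\]
We use this on the pairs with $|t_{ij}|>\eta$. By \eqref{eq:tnorms}, there are at most $(\delta^2/\eta^2+o(1))n^2$ of them. Also $\norm{1+|s|^p}_{(4)}\le C$ w.h.p., by \eqref{eq:typ3} and $|s_{ij}|\le|\xi_{ij}|+M$. The Cauchy--Schwarz inequality then gives
\begin{equation}\label{eq:bad}
\norm{\mathcal E\,\ind_{|t|>\eta}}_{(2)}\le C\alpha+C\,C_\alpha(\delta/\eta)^{1/2}+o(1).
\end{equation}

For the other pairs, let $\omega_\eta(x)$ be the average, over $u\in(x-\eta,x+\eta)$, of the oscillation of $f$ on $(u-2\eta,u+2\eta)$. This function is continuous, is bounded by $C(1+|x|^p)$, and satisfies $|f(x+y)-f(x)|\le\omega_\eta(x)$ for $|y|\le\eta$. As $\eta\to0$, it tends to zero at every continuity point of $f$. By dominated convergence,
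\[
\chi(\eta):=\sup_{|u|\le M}\big(\EE\,\omega_\eta(g+u)^2\big)^{1/2}\to0\qquad\text{as }\eta\to0 .
\]
Apply \eqref{eq:typ3} to the functions $\omega_\eta(\cdot+u)^2$, $u\in\cV$, on the at most $D^2$ blocks of $K$. This gives $\norm{\omega_\eta(s)}_{(2)}\le\chi(\eta)+o(1)$, and hence
\begin{equation}\label{eq:good}
\norm{\mathcal E\,\ind_{|t|\le\eta}}_{(2)}\le\chi(\eta)+C\eta^p+o(1).
\end{equation}
Now choose $\alpha$ and $\eta$, and then $\delta$, so that the bounds in \eqref{eq:psi}, \eqref{eq:bad} and \eqref{eq:good} add up to at most $\eps/2+o(1)$.
\end{proof}

\subsection{A Uniform Equivalence Principle}

We first state the equivalence for one deformation at a time.

\begin{lemma}\label{lem:fixed}
Fix $\cV$ and $D$. For every deterministic sequence $(K,\Lambda)\in\cF(\cV,D)$, we have $\EE\,\dist(\varrho_{A^K+\psi(\Lambda)},\varrho_{K,\Lambda})\to0$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:fixed}.
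\end{proof}

\begin{proposition}\label{prop:uniform}
For all $M\ge1$ and $\eps>0$, there is $\delta\in(0,\eps)$ such that the following holds w.h.p., for any fixed $\cV$ and $D$. Whenever $\Delta\in\cD_M$ and $(K,\Lambda)\in\cF(\cV,D)$ satisfy \eqref{eq:close},
\[
\dist(\varrho_{A(Y+\Delta)},\varrho_{K,\Lambda})\le2\eps+\size\big(\psi(Z^\Delta)-\psi(\Lambda)\big).
\]
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:split} and \eqref{eq:size}, it suffices to show that
\begin{equation}\label{eq:max}
\EE\max_{(K,\Lambda)\in\cF(\cV,D)}\dist(\varrho_{A^K+\psi(\Lambda)},\varrho_{K,\Lambda})\to0 .
\end{equation}
Fix $\eta>0$. For $u\in\cV$, choose bounded Lipschitz functions $\phi_u$ with $\sum_{u\in\cV}\EE(f(g+u)-\phi_u(g))^2\le\eta^2$. Let $\widehat A^K_{ij}=n^{-1/2}\phi_{K_{ij}}(\xi_{ij})\ind_{i\ne j}$. The variable $\xi_{12}$ converges in law to $g$ and has bounded moments of all orders, and $f$ is almost everywhere continuous. Thus
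\begin{equation}\label{eq:smooth}
\EE\max_K\frac1n\fro{A^K-\widehat A^K}^2\le\sum_{u\in\cV}\EE\big(f(\xi_{12}+u)-\phi_u(\xi_{12})\big)^2\le\eta^2+o(1).
\end{equation}
Let $\Phi_{K,\Lambda}(Y)=\dist(\varrho_{\widehat A^K+\psi(\Lambda)},\varrho_{K,\Lambda})$. By Lemma~\ref{lem:fixed}, applied to a maximizing sequence, and by \eqref{eq:smooth}, we have $\max_{K,\Lambda}\EE\Phi_{K,\Lambda}\le\eta+o(1)$. For $Y,Y'$ in the set $\Omega=\{\op{Y}\le C\sqrt n\}$,
\[
|\Phi_{K,\Lambda}(Y)-\Phi_{K,\Lambda}(Y')|\le\frac{C'}{n\sqrt d}\fro{YY\tran-Y'(Y')\tran}\le\frac{C''}{\sqrt{nd}}\fro{Y-Y'},
\]
with constants that do not depend on $(K,\Lambda)$. Extend $\Phi_{K,\Lambda}$ from $\Omega$ to a $[0,1]$-valued function with the same Lipschitz constant. This changes its mean by at most $\P(\Omega^c)=o(1)$. By Gaussian concentration, the extension exceeds its mean by $\eta$ with probability at most $e^{-cnd}$. A union bound using \eqref{eq:count} shows that $\max_{K,\Lambda}\Phi_{K,\Lambda}\le3\eta$ w.h.p. With \eqref{eq:smooth}, the left side of \eqref{eq:max} is at most $4\eta+o(1)$.
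\end{proof}

\subsection{The Rate Function and the Lower Bound}

\begin{lemma}\label{lem:good}
The function $\rate$ has compact sublevel sets and vanishes only at $\rfc$.
\end{lemma}

\begin{proof}
Let $\fa$ be as in \eqref{eq:model}, let $\fa_0=\mu_\ell(0)\fw+\gamma(0)\fs$, and write $\norm{\cdot}_2$ for the norm of $L^2(\tau)$. The rank and Hoffman--Wielandt inequalities hold for such elements, by passing to the limit from their matrix models. Freeness gives $\tau(E_a\fw E_b\fw)=m^{-2}$, and likewise for $\fs$. Therefore
\begin{equation}\label{eq:L2}
\Big\lVert\sum_{a,b}E_a[S_{ab}\fw+S'_{ab}\fs]E_b\Big\rVert_2^2=\frac1{m^2}\sum_{a,b}\big(S_{ab}^2+(S'_{ab})^2\big).
\end{equation}
For $M>0$, let $P$ be the sum of those $E_a$ for which $K_{aa}+\sum_b\Lambda_{ab}^2\le M$. Then $\tau(1-P)\le4\cost(K,\Lambda)/M$. By the rank inequality, the law of $\fa'=\fa_0+P(\fa-\fa_0)P$ is within $8\cost(K,\Lambda)/M$ of $\varrho_{K,\Lambda}$. On the retained indices $|K_{ab}|\le M$, so \eqref{eq:L2} gives
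\[
\norm{\fa'-\fa_0}_2\le\zeta(M):=CM^{p/2}+\sup_{|t|\le M}\big(|\mu_\ell(t)-\mu_\ell(0)|+|\gamma(t)-\gamma(0)|\big).
\]
Taking $M$ large shows that the laws $\varrho_{K,\Lambda}$ of bounded cost form a tight family. Since $\rate$ is lower semicontinuous by construction, its sublevel sets are compact. Since $\zeta(M)\to0$ as $M\to0$, taking $M$ small shows that $\cost(K,\Lambda)\to0$ forces $\varrho_{K,\Lambda}\to\rfc$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:ldp}]
By \eqref{eq:rate}, it is enough to show, for a fixed deformation $(K_0,\Lambda_0)$ of size $m$ and an open set $F$ containing $\varrho_{K_0,\Lambda_0}$, that
\begin{equation}\label{eq:lower}
\liminf v^{-1}\log\P(\varrho_A\in F)\ge-\cost(K_0,\Lambda_0).
\end{equation}
Let $K$ be the tensor product of $K_0$ with the all-ones matrix of size $\lfloor n/m\rfloor$, and let $\Lambda=\Lambda_0\otimes I_{\lfloor n/m\rfloor}$. Pad both with zeros to size $n$. Then $(K,\Lambda)\in\cF(\cV,D)$ for fixed $\cV$ and $D$. Its cost converges to $\cost(K_0,\Lambda_0)$. The joint moments of its block projections and $\psi(\Lambda)$ converge to those of $E_1,\ldots,E_m$ and $\psi(\Lambda_0)$, so $\varrho_{K,\Lambda}\to\varrho_{K_0,\Lambda_0}$.

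Choose a deterministic $U\in\R^{n\times d}$ with $UU\tran=K$, and put
\[
\Delta=r(U+U'),\qquad U'=\frac{\Lambda Y}{2\sqrt d}.
\]
The following statements hold w.h.p. The rows of $U$ and $U'$ have bounded norms, so $\Delta\in\cD_M$ and $\norm{K}_\infty\le M$ for a fixed $M$. We have $r^2K/\sqrt d=K$, because $K=0$ unless $r^2=\sqrt d$. Since $\op{U'}=O(\sqrt{n/d})$ and $\fro{U}+\fro{U'}=O(\sqrt n)$, it follows that $\fro{K^\Delta-K}=O(n/\sqrt d)$. By \eqref{eq:typ1} and a Gaussian tail bound for $U_i\tran Y_j$, uniformly in $i\ne j$,
\[
Z^\Delta_{ij}=\frac{U_i\tran Y_j+U_j\tran Y_i}{\sqrt d}+\frac{(\Lambda YY\tran+YY\tran\Lambda)_{ij}}{2d}=\Lambda_{ij}+O\Big(\frac{\log d}{\sqrt d}\Big).
\]
Treating the $O(n)$ nonzero entries of $\Lambda$ and its zero entries separately, we get
\begin{equation}\label{eq:Zsmall}
\frac1n\fro{\psi(Z^\Delta)-\psi(\Lambda)}^2\le o(1)+Cn\Big(\frac{\log d}{\sqrt d}\Big)^{2p}\to0 .
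\end{equation}
Proposition~\ref{prop:uniform} now shows that $\varrho_{A(Y+\Delta)}\in F$ w.h.p.

Let $\mathbb Q$ be the law of $Y+\Delta=(I+S)Y+rU$, where $S=r\Lambda/(2\sqrt d)$. This law is Gaussian and $\op{S}\to0$. Its relative entropy with respect to the standard Gaussian law $\P$ is
\begin{align*}
\mathsf{KL}(\mathbb Q\,\|\,\P)&=\frac{r^2}2\tr K+\frac d2\big[\tr(2S+S^2)-2\log\det(I+S)\big]\\
&=\frac{r^2}2\tr K+(1+o(1))\,d\fro{S}^2=v\big(\cost(K_0,\Lambda_0)+o(1)\big).
\end{align*}
Every event $\mathcal A$ satisfies $\mathbb Q(\mathcal A)\log(1/\P(\mathcal A))\le\mathsf{KL}(\mathbb Q\,\|\,\P)+\log2$. Taking $\mathcal A=\{\varrho_A\in F\}$ proves \eqref{eq:lower}.
\end{proof}

\subsection{The Upper Bound}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:ldp}]
Fix $R\ge1$ and $\eps\in(0,1/2)$. Set $M=2R/\eps$, and take $\delta$ from Proposition~\ref{prop:uniform}. The constructions below produce $\cV$ and $D$ that depend only on $M$, $\eps$ and $\delta$. Let $\Omega$ be a compact set of Gaussian measure at least $1/2$ on which \eqref{eq:typ1}, \eqref{eq:typ2} and the conclusion of Proposition~\ref{prop:uniform} hold for these parameters.

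Let $X$ be the standard Gaussian matrix that generates the data. By the Gaussian isoperimetric inequality \cite{Led2}, outside an event of probability $e^{-Rv}$ we can write
\[
X=Y+\Delta',\qquad Y\in\Omega,\qquad\fro{\Delta'}^2\le2Rv .
\]
The set $T=\{i:\norm{\Delta'_i}^2>Mr^2\}$ has at most $\eps n$ elements. Let $\Delta\in\cD_M$ be obtained from $\Delta'$ by setting these rows to zero. Then $A(X)-A(Y+\Delta)$ has rank at most $2\eps n$.

\emph{The dense part}: We construct a matrix $K$ satisfying \eqref{eq:close} and an orthogonal projection $\Pi$ of bounded rank such that, for large $d$,
\begin{equation}\label{eq:witness1}
\fro{\Pi X}^2\ge r^2\tr K-\eps v .
\end{equation}
If $p>2\ell$, then $\norm{K^\Delta}_\infty\to0$ and we take $K=\Pi=0$.

Let $p=2\ell$. The matrix $K^\Delta$ is positive semidefinite with trace at most $Mn$. Keeping only its $k$ largest eigenvalues therefore changes it by at most $Mn/\sqrt k$ in Frobenius norm. The truncated matrix is the Gram matrix of vectors $u_i\in\R^k$ with $\norm{u_i}^2\le K^\Delta_{ii}\le M$, and $u_i=0$ for $i\in T$. Take $k$ large, cut the ball of radius $\sqrt M$ in $\R^k$ into cells of small diameter, and group the indices outside $T$ by the cell containing $u_i$. We obtain at most $D_0=D_0(M,\delta)$ groups, and $K^\Delta$ is within $\delta n/2$ of a matrix that is constant on the resulting blocks and vanishes on the rows and columns in $T$.

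Let $\Pi$ project onto the span of the indicator vectors of the groups. The closest matrix of this block form is $\Pi K^\Delta\Pi$, so $\fro{K^\Delta-\Pi K^\Delta\Pi}\le\delta n/2$. Counting $T$ as one more group and padding with zeros, its block values form a positive semidefinite matrix of size $D_0+1$ with entries in $[-M,M]$. Such matrices form a compact set. Fix a finite $\delta/2$-net inside this set for $\norm{\cdot}_\infty$, and define $K$ by replacing the block values with a nearest point of the net. Then \eqref{eq:close} holds, and
\[
r^2\tr K\le\fro{\Pi\Delta}^2+\delta v/2 .
\]
Since $\Pi$ annihilates the coordinates in $T$, we have $\Pi X=\Pi Y+\Pi\Delta$. Moreover, $\fro{\Pi Y}\le C\sqrt{D_0n}=o(\sqrt v)$ and $\fro{\Pi\Delta}\le\sqrt{2Rv}$. This proves \eqref{eq:witness1}.

\emph{The sparse part}: Let $Z'$ be obtained by rounding each entry of $Z^\Delta$ toward zero to a multiple of $\eta$. The entries of $\psi(Z^\Delta)$ change by at most $C\eta|Z^\Delta_{ij}|^{p-1}$, and $2p-2\ge2\ell$. By \eqref{eq:typ2}, we can fix $\eta=\eta(M,\eps)$ so that $\fro{\psi(Z^\Delta)-\psi(Z')}\le\eps\sqrt n$.

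Again by \eqref{eq:typ2}, the entries of $Z'$ lie in a fixed finite set, and at most $C_Mn/\eta^{2\ell}$ of them are nonzero. Hence at most $\eps n$ rows contain more than $C_M/(\eps\eta^{2\ell})$ nonzero entries. Define $\Lambda$ by setting to zero these rows, the rows in $T$, and the corresponding columns. Then $\size(\psi(Z^\Delta)-\psi(\Lambda))\le5\eps$.

If $\Lambda_{ij}\ne0$, then $i,j\notin T$, so \eqref{eq:expand} and \eqref{eq:typ1} give $\xi_{ij}(X)=rZ^\Delta_{ij}+O(\log d)$. Also $\Lambda_{ij}Z^\Delta_{ij}\ge\Lambda_{ij}^2$. Since $nr\log d=o(v)$, for large $d$ we obtain
\begin{equation}\label{eq:witness2}
r\sum_{i,j}\Lambda_{ij}\,\xi_{ij}(X)\ge r^2\fro{\Lambda}^2-\eps v .
\end{equation}
The pair $(K,\Lambda)$ belongs to $\cF(\cV,D)$, with $\cV$ and $D$ as announced. Proposition~\ref{prop:uniform} and the rank bound above give
\begin{equation}\label{eq:near}
\dist(\varrho_{A(X)},\varrho_{K,\Lambda})\le9\eps .
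\end{equation}

\emph{The cost}: Now fix one possible triple $(\Pi,K,\Lambda)$, and put
\[
S=r\Lambda/\sqrt d,\qquad\Theta=(1-\eps)\Pi+S .
\]
The inequalities \eqref{eq:witness1} and \eqref{eq:witness2} imply
\[
\tfrac12\tr(X\tran\Theta X)\ge\tfrac{r^2}2\big[(1-\eps)\tr K+\fro{\Lambda}^2\big]-\eps v .
\]
We have $\op{S}=O(d^{-1/4})$ and $\tr S=0$. In particular, $I-\Theta$ is positive definite for large $d$, and
\begin{align*}
\log\EE\,e^{\frac12\tr(X\tran\Theta X)}
&=-\frac d2\log\det(I-S)-\frac d2\log\det\big(I-(1-\eps)\Pi(I-S)^{-1}\Pi\big)\\
&\le(1+o(1))\frac{r^2}4\fro{\Lambda}^2+\frac d2\rank(\Pi)\log\frac2\eps
=\frac{r^2}4\fro{\Lambda}^2+o(v).
\end{align*}
The last step uses $d=O(n)=o(v)$. By Markov's inequality, the probability that \eqref{eq:witness1} and \eqref{eq:witness2} both hold is at most
\[
\exp\big(-v\,[(1-\eps)\,\cost(K,\Lambda)-\eps-o(1)]\big),
\]
uniformly in the triple. There are at most $(D+1)^n$ choices of $\Pi$, so by \eqref{eq:count} there are $e^{o(v)}$ triples.

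Let $F$ be closed, and let $F^{9\eps}$ be its closed $9\eps$-neighborhood. If $\varrho_{A(X)}\in F$, then \eqref{eq:near} gives $\cost(K,\Lambda)\ge\rate(\varrho_{K,\Lambda})\ge\inf_{F^{9\eps}}\rate$. A union bound now yields
\[
\limsup\frac1v\log\P(\varrho_A\in F)\le-\min\Big\{R,\ (1-\eps)\inf_{F^{9\eps}}\rate-\eps\Big\}.
\]
By Lemma~\ref{lem:good}, $\inf_{F^{9\eps}}\rate\to\inf_F\rate$ as $\eps\to0$. Letting $\eps\to0$ and then $R\to\infty$ completes the proof of Theorem~\ref{thm:ldp}.
\end{proof}

\section{Evaluating the Rate Function}\label{sec:eval}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
For $L>\ell$, apply Theorem~\ref{thm:ldp} with $p=\max\{L,2\ell\}$. Since $\rate$ is good and has a unique zero, the probability in \eqref{eq:speeds} is at most $e^{-cv}$. For small $\eps$ it is at least $e^{-Cv}$, provided that $\rate$ is finite at some $\varrho\ne\rfc$. This follows from Remark~\ref{rem:nontrivial} if $L\le2\ell$, and from the equality case of \eqref{eq:explicit} if $L>2\ell$.

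We next prove \eqref{eq:explicit}, following the computation in \cite{BC}. Let $L>2\ell$ and $\alpha=2/L$, and let $c$ be the constant in front of the integral. Here $K=0$ and $\psi(x)=\mu_Lx^L/\sqrt{\kappa L!}$. With $S=\psi(\Lambda)$, we have $\varrho_{0,\Lambda}=\rfc\boxplus\varrho_S$ and
\[
\cost(0,\Lambda)=\frac cm\sum_{a,b}|S_{ab}|^\alpha\ge\frac cm\sum_a\Big(\sum_bS_{ab}^2\Big)^{\alpha/2}\ge c\int|x|^\alpha\,\varrho_S(dx).
\]
The last step is Jensen's inequality for the spectral measure of $S$ at each coordinate vector. If $\rate(\varrho)<\infty$, the measures $\varrho_S$ along a minimizing sequence are therefore tight. Free convolution is weakly continuous, and $\rfc\boxplus\nu$ determines $\nu$ because Voiculescu transforms add \cite{BV}. Thus $\varrho=\rfc\boxplus\nu$ for a unique $\nu$, and Fatou's lemma gives \eqref{eq:explicit}. Both inequalities above are equalities when $S$ is a direct sum of $2\times2$ blocks with zero diagonal. The ESDs of such matrices approximate any symmetric $\nu$ together with its $\alpha$th absolute moment. This gives the equality case.

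Finally, let $L=\ell$. The polynomial $q_\ell$ is its leading monomial plus a combination of $q_0,\ldots,q_{\ell-1}$ with bounded coefficients. Let $T$ be the matrix with rows $x_i^{\otimes\ell}$. By \eqref{eq:lowrank}, uniformly over all data,
\[
\size\big(A-\theta_d(TT\tran-I)\big)\to0,\qquad\text{where }\theta_d\to\mu_\ell/\beta .
\]
For two data sets, the trace norm of $TT\tran-T'(T')\tran$ is at most
\[
2\sqrt n\,\fro{T-T'}\le2\ell\sqrt n\,\Big(\sum_i\norm{x_i-x_i'}^2\Big)^{1/2}.
\]
By Lidskii's inequality, the ESD of $\theta_d(TT\tran-I)$ is a $C/\sqrt n$-Lipschitz function of the data for the distance $\dist$. It converges to $\rfc$ in probability by Theorem~\ref{thm:ldp}. Concentration on a product of spheres \cite{Led2} then bounds the probability in \eqref{eq:speeds} by $e^{-cnd}$.

Conversely, all the $x_i$ lie within distance $\eta$ of $e_1$ with probability at least $(1+2/\eta)^{-nd}$. On this event, the Lipschitz bound puts $\varrho_A$ within $C\eta+o(1)$ of the point mass at $-\mu_\ell/\beta$. This point mass differs from $\rfc$, whose variance is $\mu_\ell^2>0$. Taking $\eta$ small proves the lower bound $e^{-Cnd}$.
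\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:examples}]
In all three cases $\psi=0$, so we may take $\Lambda=0$. We first find a sign $\sigma$ and numbers $\alpha_1,\alpha_2\ge0$, not both zero, such that
\begin{equation}\label{eq:tangent}
\sigma\big(V(x)-V(t)\big)\le\alpha_1(x-t)+\alpha_2(x^2-t^2)\qquad\text{for all }x\in\R .
\end{equation}
In case (a), $\mu_\ell(x)=\sqrt{\ell+1}\,x$ and $\gamma=1$, so we take $\sigma=1$, $\alpha_1=0$ and $\alpha_2=\ell+1$. In case (b),
\[
V(x)=1-\operatorname{erf}(x/\sqrt2)^2=\frac4\pi\int_0^1\frac{e^{-x^2(1+y^2)/2}}{1+y^2}\,dy
\]
is a convex, strictly decreasing function of $x^2$. Its tangent at $t^2$ gives \eqref{eq:tangent} with $\sigma=-1$ and $\alpha_1=0$.

In case (c), $V$ does not change when a constant is subtracted from $f$, and $|f(x+u)-f(u)|\le C(1+|x|)$ uniformly in $u$. Differentiating the Gaussian density shows that $V$ and $V''$ are bounded. Take $\sigma=\sign V'(0)$, $\alpha_2=\frac12\sup|V''|$ and $\alpha_1=\sigma V'(t)-2\alpha_2t$, which is positive for small $t$. Then \eqref{eq:tangent} follows from Taylor's formula.

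Now take a sequence with $\varrho_{K,0}\to\varrho_t$ and $m^{-1}\tr K\to s:=2\rate(\varrho_t)\le t$. By \eqref{eq:L2}, the second moment of $\varrho_{K,0}$ is $\overline V=m^{-2}\sum_{a,b}V(K_{ab})$. We claim that $\liminf\sigma(\overline V-V(t))\ge0$. In case (a) this is Fatou's lemma. In the other cases $\mu_\ell$ and $\gamma$ are bounded. The free moment-cumulant formula bounds the fourth moment of $\sum S_{ab}E_a\fw E_b$ by $(2+\beta^2)\norm{S}_\infty^4$, and the same holds for $\fs$. The fourth moments of $\varrho_{K,0}$ are therefore bounded, and $\overline V\to V(t)$.

Because $K$ is positive semidefinite,
\[
\frac1{m^2}\sum_{a,b}K_{ab}\le\frac{\fro{K}}m\le\frac{\tr K}m .
\]
Averaging \eqref{eq:tangent} over $x=K_{ab}$ and passing to the limit gives $0\le\alpha_1(s-t)+\alpha_2(s^2-t^2)$. Hence $s=t$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pool}]
For (a), each of the at most $N^n=e^{o(n\sqrt d)}$ subsets is an independent sample. By Theorem~\ref{thm:ldp}, it deviates by more than $\eps$ with probability at most $e^{-cn\sqrt d}$, and a union bound applies.

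For (b), use Remark~\ref{rem:nontrivial} to choose $t\in(0,2a)$ with $\varrho_t\ne\rfc$. Generate the pool by normalizing standard Gaussian vectors. The first coordinate of such a vector lies in $[\sqrt t\,r,\sqrt t\,r+1]$ with probability $e^{-(t/2+o(1))\sqrt d}$. So w.h.p.\ at least $n$ vectors have this property, and we select the first $n$.

Their other coordinates are still independent standard normals. Replacing their first coordinates by fresh normals, we can write them as $Y+\Delta$, where $Y$ is standard Gaussian and w.h.p.\ $\Delta_i=(\sqrt t\,r+O(\log d))e_1$. Then $K^\Delta_{ij}=t+o(1)$ and $Z^\Delta_{ij}=O(d^{-1/2}\log d)$, uniformly in $i,j$. Proposition~\ref{prop:uniform} and the estimate \eqref{eq:Zsmall}, with $\Lambda=0$, show that the ESD of the selected sample converges to $\varrho_t$.
\end{proof}

\section{Summary and Discussions}\label{sec:summary}

The kernel matrix and its Gaussian equivalent share a limiting spectrum, but in general they deviate from it with very different probabilities. The nonlinearity turns a low-rank change of the Gram matrix into a full-rank change of $A$, and this lowers the speed to $n\sqrt d$. For kernels that grow faster than $|x|^{2\ell}$, a sparse set of large entries is cheaper still. In both regimes the atypical spectra obey an equivalence principle of their own, given by the block model \eqref{eq:model}.

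Several questions remain. For polynomials of degree exactly $\ell\ge2$ we have found the speed $nd$, but no rate function. We have solved the variational problem \eqref{eq:rate} only for the families in Theorem~\ref{thm:poly} and Proposition~\ref{prop:examples}. In particular, we do not know for which kernels a nonconstant $K$ reaches $\varrho_t$ at a cost below $t/2$. Finally, the cost \eqref{eq:cost} was computed for Gaussian and spherical data, and we have not examined how it depends on the data distribution.

\appendix

\section{Proof of Lemma~\ref{lem:typical}}\label{app:typical}

Since $d=O(n)$ and $\log n=O(\log d)$, the estimates in \eqref{eq:typ1} follow from the standard norm bound for Gaussian matrices and from Bernstein's inequality with a union bound.

For $q\ge2$, Chevet's inequality \cite[Section 8.7]{Ver} gives
\[
\EE\sup_{\norm{u}=1}\Big(\sum_j|Y_j\tran u|^q\Big)^{1/q}\le C_q\big(n^{1/q}+\sqrt d\big).
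\]
The supremum is a $1$-Lipschitz function of $Y$. For $q=2\ell$, it is therefore $O(\sqrt d)$ w.h.p. On this event, for every $\Delta\in\cD_M$ and every $i$,
\[
\sum_j\Big|\frac{\Delta_i\tran Y_j}{r\sqrt d}\Big|^{2\ell}\le CM^\ell .
\]
Both bounds in \eqref{eq:typ2} follow.

For \eqref{eq:typ3}, let $S_{ij}=(\phi(\xi_{ij})-\EE\phi(g))\ind_{i\ne j}$. By the central limit theorem, $(\xi_{12},\xi_{23},\xi_{34},\xi_{41})$ converges in law to four independent standard normals, and all its moments are bounded. Thus $\EE S_{12}S_{23}S_{34}S_{41}\to0$. Terms with a repeated index contribute $O(n^3)$ to $\EE\tr S^4$, so $\EE\tr S^4=o(n^4)$. The left side of \eqref{eq:typ3} is at most $\op{S}/n$, which therefore tends to zero in probability. \qed

\section{Proof of Lemma~\ref{lem:fixed}}\label{app:fixed}

We compare the Gegenbauer matrices with independent Wishart matrices. Fix $L>\ell$. Call a family of symmetric kernels $Q_\ell,\ldots,Q_L$ on a probability space \emph{reproducing} if
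\begin{equation}\label{eq:rules}
\EE_zQ_k(x,z)=0,\qquad
\EE_zQ_k(x,z)Q_{k'}(z,y)=\frac{\ind_{k=k'}}{\sqrt{N_k}}Q_k(x,y),\qquad
Q_k(x,x)=\sqrt{N_k},
\end{equation}
and if, for independent $x$ and $y$, every moment of $Q_k(x,y)$ is bounded uniformly in $d$. Given independent samples $z_1,\ldots,z_n$, let $G_k$ be the matrix with entries $n^{-1/2}Q_k(z_i,z_j)\ind_{i\ne j}$.

We use two such families. The first is $Q_k(x,y)=q_k(\sqrt d\,x\tran y)$ on $\mathcal S^{d-1}$, for which $G_k=A_k$. It is reproducing by the addition theorem and the orthogonality of spherical harmonics. The second is $Q_k(x,y)=\sqrt{N_k}\,\langle x^{(k)},y^{(k)}\rangle$ on the product $\prod_k\mathcal S^{N_k-1}$, for which \eqref{eq:rules} is immediate. We call its matrices $B_k$.

\begin{lemma}\label{lem:moments}
Fix $e\in\N$ and $k_1,\ldots,k_e\in\{\ell,\ldots,L\}$. Let $S_1,\ldots,S_e$ be deterministic matrices with bounded entries and boundedly many nonzero entries in each row and column. Then the values of $\EE\tr(G_{k_1}S_1\cdots G_{k_e}S_e)$ for any two reproducing families differ by $O(1)$.
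\end{lemma}

\begin{proof}
Expand the trace as a sum of products $\prod_{s=1}^e(G_{k_s})_{i_sj_s}(S_s)_{j_si_{s+1}}$, with $i_{e+1}=i_1$ and $i_s\ne j_s$. Group the terms by the pattern of equalities among the $2e$ indices. A pattern defines a graph on the distinct indices, with solid edges $i_sj_s$ labelled $k_s$ and dashed edges $j_si_{s+1}$. There are no solid loops.

Call the connected components of the dashed graph \emph{clusters}. The \emph{degree} of a cluster is the number of ends of solid edges in it. Every degree is even, since the dashed edges pair up these ends, and the solid edges connect the clusters. If there are $c$ clusters, then only $O(n^c)$ index tuples with the given pattern have a nonzero deterministic weight. These weights are bounded and do not depend on the family. It is thus enough to show that
\[
w=n^{c-e/2}\,\EE\prod_{\text{solid edges}}Q_{k_s}(z_{i_s},z_{j_s})
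\]
is either $O(1)$ for all reproducing families or the same for all of them.

Suppose that some cluster has degree two. If its two ends lie at different vertices, then $w=0$ by the first rule in \eqref{eq:rules}. Otherwise they belong to two edges $xz$ and $zy$ that meet at a vertex $z$, and we integrate over $z$. The result is zero unless both edges have the same label $k$. In that case we delete the cluster and proceed as follows.
\begin{itemize}
\item If $x\ne y$, the two edges are replaced by one edge $xy$, and $w=\sqrt{n/N_k}\,w'$.
\item If $x=y$, the two edges are removed using the last rule in \eqref{eq:rules}, and $w=w'$.
\end{itemize}
Here $w'$ is the same quantity for the reduced graph, with its own numbers of clusters and edges. Both factors are bounded and do not depend on the family. The reduced graph has no solid loops, its degrees are even, and its clusters remain connected.

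Repeat until no cluster has degree two. If no edge is left, there is one cluster and the final value is $n$, so $w$ does not depend on the family. Otherwise every cluster has degree at least four. The final graph then has at least twice as many edges as clusters, and H\"older's inequality gives $w=O(1)$.
\end{proof}

We now prove Lemma~\ref{lem:fixed}. Let $P_1,\ldots,P_D$ be the coordinate projections onto the sets of the partition associated with $K$, some of which may be zero. Let $t_{ab}\in\cV$ be the value of $K$ on block $(a,b)$. Passing to a subsequence, we may assume that the $t_{ab}$ do not depend on $d$, and that the joint moments of the bounded matrices $P_1,\ldots,P_D,\psi(\Lambda)$ converge.

Fix $\eta>0$, and choose $L$ with $\sum_{k>L}\mu_k(t)^2\le\eta^2$ for all $t\in\cV$. Put $x_i=Y_i/\norm{Y_i}$. The pair $(\xi_{12},\sqrt d\,x_1\tran x_2)$ converges in law to $(g,g)$ and has bounded moments. Hence, for $t\in\cV$,
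\[
\EE\Big(f(\xi_{12}+t)-\sum_{k\le L}\mu_k(t)\,q_k(\sqrt d\,x_1\tran x_2)\Big)^2\le\eta^2+o(1).
\]
The terms with $k<\ell$ contribute a matrix of size $o(1)$ in the sense of \eqref{eq:size}, by \eqref{eq:lowrank}. So, with an expected error of at most $\eta+o(1)$ in $\dist$, we may replace $A^K+\psi(\Lambda)$ by
\[
A'=\psi(\Lambda)+\sum_{k=\ell}^L\sum_{a,b}\mu_k(t_{ab})P_aA_kP_b .
\]
By Lemma~\ref{lem:moments}, replacing each $A_k$ by $B_k$ changes each moment of $\EE\varrho_{A'}$ by $O(1/n)$.

Generate the points on $\mathcal S^{N_k-1}$ by normalizing the columns of independent standard Gaussian matrices $W_k\in\R^{N_k\times n}$. Let $\widetilde B_k=(W_k\tran W_k-N_kI)/\sqrt{nN_k}$. Then $B_k=\Xi_k(\widetilde B_k-\diag\widetilde B_k)\Xi_k$, where the diagonal entries of the diagonal matrix $\Xi_k$ are $\sqrt{N_k}$ divided by the column norms of $W_k$. Since $n=O(N_k)$, standard Gaussian estimates show that, in every $L^q$, $\op{\widetilde B_k}$ is bounded and $\op{B_k-\widetilde B_k}\to0$.

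The ESD of $\widetilde B_\ell$ converges to the law of $\fw$, and for $k>\ell$ the ESD of $\widetilde B_k$ converges to the semicircle law \cite{BY}. Independent orthogonally invariant matrices with these properties are asymptotically free from each other and from any bounded deterministic family with convergent joint moments \cite{Voi,CSn}. It follows that each moment of $\EE\varrho_{A'}$ differs by $o(1)$ from the corresponding moment of
\[
\fa'=\psi(\Lambda)+\sum_{a,b}P_a\Big[\mu_\ell(t_{ab})\fw+\sum_{\ell<k\le L}\mu_k(t_{ab})\fs_k\Big]P_b ,
\]
where $\fw$, the standard semicircular elements $\fs_k$, and the algebra of $n\times n$ matrices are free. The elements $\fa'$ are uniformly bounded and their moments converge. Thus their laws and $\EE\varrho_{A'}$ have a common compactly supported limit. Changing one data point changes $A'$ by a matrix of rank at most two. By the bounded differences inequality, $\varrho_{A'}$ converges to the same limit in probability.

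Finally, let $\gamma_L(t)^2=\sum_{\ell<k\le L}\mu_k(t)^2$ with $\gamma_L\ge0$. Replacing $\sum_{\ell<k\le L}\mu_k(t_{ab})\fs_k$ by $\gamma_L(t_{ab})\fs$ does not change the law of $\fa'$. Indeed, in the GOE models of the two expressions, the entries on and above the diagonal are independent centered Gaussians with the same variances. Since $|\gamma-\gamma_L|\le\eta$ on $\cV$, \eqref{eq:L2} shows that the law of $\fa'$ is within $\eta$ of $\varrho_{K,\Lambda}$. We conclude that
\[
\limsup\EE\,\dist(\varrho_{A^K+\psi(\Lambda)},\varrho_{K,\Lambda})\le2\eta,
\]
and $\eta$ was arbitrary. \qed

\end{document}
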